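# Optimal Substructure Is Worth a Square Root: SETH-Tight Bounds for Lipschitz Graphs of Convex Sets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search on a Graph of Convex Sets (GCS) keeps many paths per vertex because optimal substructure fails. We ask how much easier the problem becomes if that property is restored, so that at every vertex one path dominates all others. We consider polytopes in a cube of fixed dimension $d$, with no edge constraints. Edge costs are convex, 1-Lipschitz, at least 1, and given by linear programs. Up to factors polynomial in the input size, a path within additive error $\varepsilon$ of optimal can be found in time $\varepsilon^{-d-\alpha}$ for every $\alpha>0$. Under optimal substructure, time $\varepsilon^{-d/2}\,\mathrm{polylog}(1/\varepsilon)$ suffices. Both exponents are optimal under the randomized Strong Exponential Time Hypothesis (SETH). The first algorithm rests on an almost-linear-time approximate Bellman update for arbitrary jointly convex Lipschitz costs. Exact search remains NP-hard under randomized reductions on four-dimensional instances where GCS\* with exact domination checks stores at most two paths per vertex.

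## 1 Introduction

A robot crossing a stream must decide which stones to use and where to land on each. A GCS [1] models both decisions. A path selects a sequence of convex sets, and a trajectory selects a point in each. Once the path is fixed, finding the best trajectory is a convex program.

Chew Chia et al. [2] observed that this problem lacks the property that lets A\* keep one path per vertex. One route may be the cheapest way to the left end of a stone, and another the cheapest way to its right end. Their algorithm, GCS\*, therefore keeps every path that improves on the stored paths at some point. It tests this by sampling, which can miss an improvement, or by polyhedral containment, which is expensive and can miss a domination.

This suggests that the difficulty of a GCS lies in the number of paths worth keeping. We test that explanation in the most favorable case. *Suppose that at every vertex a single path is cheapest to every point. How much easier is the problem?*

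For Lipschitz costs in fixed dimension, without edge constraints, this promise replaces the dependence on $1/\varepsilon$ by its square root. Under randomized SETH it does no more. Table 1 summarizes the bounds, and Sec. 3 defines the model.

**Table 1.** Time to reach additive error $\varepsilon$, omitting factors polynomial in the input size. Costs are given by linear programs, and $\alpha>0$ is arbitrary.

| Lipschitz GCS of dimension $d$ | Grid dynamic program | This paper | Impossible under randomized SETH |
|---|---|---|---|
| General | $\varepsilon^{-2d}$ | $\varepsilon^{-d-\alpha}$ | $\varepsilon^{-d+\alpha}$ |
| Optimal substructure | $\varepsilon^{-2d}$ | $\varepsilon^{-d/2}\,\mathrm{polylog}(1/\varepsilon)$ | $\varepsilon^{-d/2+\alpha}$ |

Three ideas give these bounds. First, the domain of a convex cost $c(x,y)$ can be covered by $O(\delta^{-d})$ *products* $P\times Q$ on each of which $c$ is within $\delta$ of an affine function. This is the right number for a recursive Bellman update to run in almost linear time. Second, a convex cost-to-come can be stored in about $\varepsilon^{-d/2}$ numbers and propagated so that errors add rather than multiply. Third, a satisfying assignment can be hidden as one missing facet of a convex function. A dominating path then exists at every vertex, but finding it solves the formula.

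In Sec. 5 we draw two conclusions about domination checks. Unless NP = RP, no polynomial-time check keeps GCS\* both optimal and within a polynomial of the expansions it makes with the exact check. On the other hand, in our model, domination by a *union* of paths can be tested to tolerance $\varepsilon$ with an exponent of $1/\varepsilon$ that is optimal under randomized SETH.

## 2 Related Work

We review work on GCS search, on fast dynamic programming, and on the geometric tools that we use.

Shortest paths and walks in a GCS are NP-hard to find [1,3]. Containment of projected polytopes is coNP-hard when the dimension is unbounded [4]. Tang et al. [5] design dominance checks for the special structure of space-time planning. These results do not say whether instances with few undominated paths are easy, since an algorithm might solve them without deciding any containment. We know of no earlier bound, upper or lower, under such a promise. Our lower bound *without* the promise is less surprising: for $d=1$ it also follows from the Subset Sum lower bound of Abboud et al. [6].

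A dynamic program on a discretization normally pays for every pair of states. For example, Qi et al. [7] tour unions of convex bodies with Euclidean costs, to relative error $\varepsilon$, with dependence $\varepsilon^{-(2d-2)}$, and improve this in the plane. Faster updates are known for Monge matrices [8], separable distances [9], and input-affine systems treated by convex conjugation [10]. Convex dynamic programs with scalar states also have approximation schemes [11]. Our general update needs no convexity of the value function. It also needs no Monge property, separability, smoothness or translation invariance of the cost.

Square-root savings in convex approximation, and the use of projections to obtain them, go back to Dudley [12] and to Bronshteyn and Ivanov [13]. Arya, da Fonseca and Mount recurse on rescaled Macbeath regions to build $\varepsilon$-kernels [14]. They also minimize approximately convex functions by nested searches, losing a constant factor in the error [15]. We adapt both ideas, but we need regions that are products and a loss that is additive. Covers by rectangles appear in near-convex min-plus convolution [16], and Macbeath regions of epigraphs appear in recent work on integer programming [17]. Our recursion resembles the butterfly algorithm for oscillatory integrals [18]. Our lower bound uses the reflection construction of small extended formulations [19,20].

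## 3 Problem Formulation

Fix $d\ge1$ and let $U=[-1,1]^d$. Hidden constants and degrees of polynomials may depend on $d$ and $\alpha$. Lipschitz constants refer to the $\ell_1$ norm unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** A *Lipschitz GCS of dimension $d$* consists of:

- a finite directed graph $(\mathcal V,\mathcal E)$ with a source $s$ and a target $t\ne s$ reachable from $s$;
- a nonempty rational polytope $\mathcal X_v\subseteq U$ for each vertex;
- a convex 1-Lipschitz cost $c_{uv}:\mathcal X_u\times\mathcal X_v\to[1,\infty)$ for each edge.

There are no edge constraints. Each cost is given as the value of a rational linear program (LP) whose right-hand side is affine in $(x,y)$. A cost is *explicit* if it is given as a maximum of listed affine functions. We write $N$ for the bit size of the input.

The cost $1+\|x-y\|_1$ is an example. Some restriction on edge constraints is unavoidable, because with them Subset Sum reduces to feasibility in dimension one.

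As in [2], a path $\mathbf v=(v_0,\dots,v_\ell)$ starts at $s$ and may revisit vertices. Its cost-to-come is the convex function
$$g(\mathbf v,y)=\min\Big\{\sum_{i=1}^{\ell}c_{v_{i-1}v_i}(x_{i-1},x_i)\;:\;x_i\in\mathcal X_{v_i},\ x_\ell=y\Big\}.$$
Let $g_v^*$ be the pointwise minimum over all paths ending at $v$, and let $\mathrm{OPT}=\min g_t^*$. For $0<\varepsilon\le1/2$, a path to $t$ is *$\varepsilon$-optimal* if its best trajectory costs at most $\mathrm{OPT}+\varepsilon$.

**Definition 2.** The GCS has *optimal substructure* if every reachable vertex $v$ has a path $\mathbf v$ with $g(\mathbf v,\cdot)=g_v^*$ on $\mathcal X_v$.

This is the pointwise form of the property. It makes one stored path per vertex sufficient, whatever follows that vertex. An algorithm is promised that the property holds but is not told the dominating paths.

**Normalization.** Extend each cost to $\mathbb R^{2d}$ by
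$$\bar c_{uv}(x,y)=\min_{x'\in\mathcal X_u,\;y'\in\mathcal X_v}c_{uv}(x',y')+\|x-x'\|_1+\|y-y'\|_1,$$
and replace every $\mathcal X_v$ by $U$. The new costs are convex, 1-Lipschitz and at least 1. By induction, a path with at least one edge now has cost-to-come $\min_{y'\in\mathcal X_v}g(\mathbf v,y')+\|y-y'\|_1$. Optimal path costs and Definition 2 are therefore preserved. Our algorithms assume this normalization and access the costs only by evaluating them.

## 4 Approach

### 4.1 Search without Optimal Substructure

We run Bellman–Ford on a grid. The expensive step is the following update. Given finite sets $A,B\subset U$ and arbitrary weights $G:A\to\mathbb Q$, approximately solve
$$\min_{x\in A}\;G(x)+c(x,y)\qquad\text{for every }y\in B.\tag{1}$$

Let $D=[-2,2]^{2d}$, and let $\mathcal C$ be the class of continuous convex functions $D\to[-1,1]$. A *cell* is a product $P\times Q$ of two full-dimensional parallelepipeds in $\mathbb R^d$. Its *double* is its dilation by 2 about its center.

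**Lemma 1 (Product cover).** There is a constant $C_d$ with the following property. For every $c\in\mathcal C$ and $\delta\in(0,1]$, the set $U\times U$ is covered by at most $C_d\delta^{-d}$ cells. The double of each cell lies in $\frac34D$, and on that double $c$ is within $\delta$ of an affine function.

A strongly convex quadratic needs order $\delta^{-d}$ pieces even if arbitrary convex pieces are allowed. Insisting on products thus costs only a constant factor in the worst case. Products matter because an affine function on $P\times Q$ splits into a term in $x$ and a term in $y$.

Fix a small rational constant $\delta$. For $c\in\mathcal C$ and a tolerance $\rho$, we solve (1) as follows.

**Algorithm 1.** $\mathrm{Update}(c,A,G,B,\rho)$

1. Partition $U$ into $\lceil2/\rho\rceil^d$ equal cubes. In each cube, keep only a lightest point of $A$ and one point of $B$. A discarded point of $B$ inherits the answer of the point kept in its cube.
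2. If $\rho\ge1$, solve (1) by enumeration and return.
3. Find a product cover for $c$ with accuracy $\delta$.
4. Consider each cell $P\times Q$ that meets $A\times B$, with affine approximation $\ell_1(x)+\ell_2(y)$. Map $P$ and $Q$ affinely onto $U$. Recurse on $A\cap P$ and $B\cap Q$, with cost $(c-\ell_1-\ell_2)/\delta$, weights $(G+\ell_1)/\delta$ and tolerance $\rho/\delta$.
5. For each $y$, return the best of the points proposed for it.

### 4.2 Search with Optimal Substructure

Now $g_v^*$ is convex. We store its Moreau envelope
$$M_v(w)=\min_{x\in U}\;g_v^*(x)+\tfrac12\|x-w\|^2,\qquad w\in2U.$$
The envelope is smooth, so a grid of spacing $\sqrt\eta$ determines it to within $O(\eta)$. The cost-to-come is recovered from
$$g_v^*(x)=\max_{w\in2U}\;M_v(w)-\tfrac12\|x-w\|^2.\tag{2}$$
A table of $M_v$ therefore serves as an approximate oracle for $g_v^*$. The search settles each vertex once, as Dijkstra's algorithm does.

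**Algorithm 2.** $\mathrm{Settle}(\eta)$

1. Settle $s$, with the exact oracle $g_s^*=0$.
2. Give each edge $(u,v)$ from a settled to an unsettled vertex a key that estimates $\min_{x,y}g_u^*(x)+c_{uv}(x,y)$. Let $v$ be the head of an edge of least key.
3. For each grid point $w$, estimate $\min_{x,y}g_u^*(x)+c_{uv}(x,y)+\frac12\|y-w\|^2$ for every settled predecessor $u$. Store the least estimate as $M_v(w)$, and settle $v$.
4. Repeat steps 2 and 3 until $t$ is settled. Then trace a trajectory backward greedily.

Every minimization here is convex but has an inexact oracle. Losing a constant factor in accuracy at each vertex would cost a factor exponential in the path length. Lemma 3 in the appendix avoids this loss.

### 4.3 Hard Instances

Take a CNF formula on $n=km$ variables, with at least one clause and no tautological clause. Write an assignment as $\sigma=(\sigma_1,\dots,\sigma_m)$ with $\sigma_i\in\{\pm1\}^k$, and encode it by the point
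$$z(\sigma)=\sum_{i=1}^m2^{-i}\sigma_i\in[-1,1]^k.$$
These points form a grid $Z$ of spacing $2^{1-m}$. Let $Z_0\subseteq Z$ encode the falsifying assignments, and put
$$\Phi(x)=\max_{z\in Z_0}\big(2\langle z,x\rangle-\|z\|^2\big)=\|x\|^2-\operatorname{dist}(x,Z_0)^2.\tag{3}$$
This is a polyhedral paraboloid with one facet removed for each satisfying assignment. It is convex and 2-Lipschitz. It may have exponentially many facets, but it is the value of a small LP (Lemma 4).

A *selector* lets a path choose a facet. It starts at a vertex with set $U$, which forms layer 0. Layer $i$, for $1\le i\le m$, has one vertex with set $U$ for each $\sigma_i\in\{\pm1\}^d$. Every vertex of layer $i-1$ has an edge to the vertex $\sigma_i$, with cost
$$2\big\|x-\tfrac12(\sigma_i+y)\big\|_1-4^{-i}\big(d+2\langle\sigma_i,y\rangle\big).\tag{4}$$
Every vertex of layer $m$ has an edge of cost $2\|x\|_1$ to a final vertex with set $\{0\}$.

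Each step magnifies one orthant and subtracts the affine term that distinguishes the paraboloid on that orthant. As a result, all choices that exclude every satisfying assignment have the same cost-to-come.

### 4.4 Properties of the Algorithms

The proofs are in Appendix A.

**Theorem 1.** Fix $d$ and $\alpha>0$. An $\varepsilon$-optimal path in a Lipschitz GCS of dimension $d$ can be found deterministically

- (a) in time $\mathrm{poly}(N)\,\varepsilon^{-d-\alpha}$;
- (b) in time $\mathrm{poly}(N,\log(1/\varepsilon))\,\varepsilon^{-d/2}$, if the GCS has optimal substructure.

*Randomized SETH* states that for every $\gamma>0$ there is a $q$ such that $q$-SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{(1-\gamma)n})$.

**Theorem 2.** Assume randomized SETH, and fix $d$ and $\alpha>0$. No bounded-error algorithm finds an $\varepsilon$-optimal path

- (a) in time $\mathrm{poly}(N)\,\varepsilon^{-d+\alpha}$ on all acyclic Lipschitz GCS of dimension $d$;
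- (b) in time $\mathrm{poly}(N)\,\varepsilon^{-d/2+\alpha}$ on all acyclic Lipschitz GCS of dimension $d$ with optimal substructure.

The time bound in (b) is also impossible for acyclic instances of dimension $d+3$ with optimal substructure and explicit costs.

## 5 Application to Domination Checks

Let $g$ be the cost-to-come of a candidate path to $v$, and let $g_1,\dots,g_J$ be those of the stored paths. The check ReachesCheaper of [2] keeps the candidate exactly when its *margin*
$$\Delta=\max_{x\in\mathcal X_v}\Big(\min_j g_j(x)-g(x)\Big)$$
is positive.

**Corollary 1.** There is a family of acyclic Lipschitz GCS of dimension 4, with explicit costs and optimal substructure, that has two properties.

1. GCS\* with the exact ReachesCheaper check stores at most two paths per vertex, for any heuristic.
2. Unless NP = RP, no randomized polynomial-time algorithm finds optimal paths on this family.

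Suppose that NP $\ne$ RP, and that the check and the queue priorities take polynomial time. Then on this family GCS\* must either lose optimality or make superpolynomially many expansions. This applies equally to sampling, to containment certificates and to any other check.

With a tolerance, the candidate can be compared with all stored paths together.

**Theorem 3.** In a Lipschitz GCS of dimension $d$, a number in $[\Delta-\varepsilon,\Delta]$ can be computed by solving $O((J/\varepsilon)^{d/2})$ linear and convex quadratic programs. Their size is polynomial in that of the paths. Under randomized SETH, the exponent $d/2$ of $1/\varepsilon$ cannot be lowered, even for $J=1$.

Uniform sampling can need quadratically more trials. Take $g=1+\|x\|_1$ and $g_1=1+\max(\|x\|_1,2\varepsilon)$ on $U$. The margin is $2\varepsilon$, but the candidate is cheaper on only an $O(\varepsilon^d)$ fraction of $U$.

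## 6 Conclusion

For Lipschitz GCS in fixed dimension, and under randomized SETH, the exponent of $1/\varepsilon$ is $d$ in general and $d/2$ with optimal substructure. Half of the exponent remains when one path per vertex is enough, because that path must still be identified.

These results concern worst-case complexity. Our constants are large, and we have not implemented the algorithms. For explicit costs with optimal substructure, we place the exponent only between $(d-3)/2$ and $d/2$. We also do not know the exponent when two paths per vertex jointly dominate the rest.

## Appendix A. Proofs

### A.1 The General Upper Bound

Call a smooth function $F$ on a bounded open convex set *self-concordant* if it tends to infinity at the boundary, has a positive definite Hessian, and satisfies $|F'''[h,h,h]|\le2F''[h,h]^{3/2}$. Write $\|h\|_z=F''(z)[h,h]^{1/2}$. We use two facts from [21, Ch. 2].

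- **(F1)** If $\|h\|_z<1$, then $z+h$ is in the domain. If $\|h\|_z\le1/2$, the norms at $z$ and $z+h$ agree within a factor of 2.
- **(F2)** The interior of every convex body $K\subset\mathbb R^k$ carries a self-concordant function $\varphi$ such that $\langle\nabla\varphi(w),w'-w\rangle\le\nu$ for all interior $w$ and all $w'\in K$. Here $\nu\ge1$ depends only on $k$.

**Proof of Lemma 1.** We build a smooth function whose local norms describe where $c$ is nearly affine. We then count product neighborhoods by integrating the diagonal blocks of its Hessian.

*Smoothing.* Apply (F2) to $K=\{(z,\tau):z\in D,\ c(z)\le\tau\le2\}$. Put $\mu=\delta/(2\nu)$ and
$$F(z)=\min_\tau\;\tau/\mu+\varphi(z,\tau),\qquad z\in\operatorname{int}D.$$
The minimizer $\tau(z)$ is unique and smooth. At $(z,\tau(z))$ we have $\nabla\varphi=(\nabla F(z),-1/\mu)$.

Write $\hat h=(h,\tau'(z)h)$. Differentiating $\partial_\tau\varphi=-1/\mu$ gives $\varphi''[\hat h,(0,1)]=0$. Hence
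$$F''[h,h]=\varphi''[\hat h,\hat h],\qquad F'''[h,h,h]=\varphi'''[\hat h,\hat h,\hat h].$$
Since $F$ also tends to infinity at $\partial D$, it is self-concordant. Below, $\|\cdot\|_z$ is its local norm.

Taking $w'=(z,c(z))$ in (F2) gives
$$0\le\tau(z)-c(z)\le\nu\mu=\delta/2.$$
For $z\in\frac34D$, taking $w'=(z\pm e_i/2,\,2)$ gives
$$|\partial_iF(z)|\le2(\nu+3/\mu)=O(1/\delta).\tag{5}$$

*Affine approximation.* Fix $z$ and let $\ell(z+h)=\tau(z)+\tau'(z)h$. If $\|h\|_z<1$, then (F1) for $\varphi$ puts $(z,\tau(z))\pm\hat h$ in $K$. Thus $c(z\pm h)\le\ell(z\pm h)$. By convexity,
$$c(z+h)\ge2c(z)-c(z-h)\ge\ell(z+h)-\delta.$$
So $|c-\ell|\le\delta$ on the open unit ball of $\|\cdot\|_z$ about $z$.

*An integral bound.* Write $z=(x,y)$ and $\kappa=(\det F_{xx}\det F_{yy})^{1/2}$. For fixed $y$, the map $x\mapsto\nabla_xF(x,y)$ is injective and has Jacobian $\det F_{xx}$. By (5) and a change of variables,
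$$\int_{\frac32U}\det F_{xx}(x,y)\,dx=O(\delta^{-d})\qquad\text{for each }y\in\tfrac32U.$$
The same holds with $x$ and $y$ exchanged. Cauchy–Schwarz now gives
$$\int_{\frac34D}\kappa=O(\delta^{-d}).\tag{6}$$

*Packing.* Define
$$R_z(r)=\{z+(h,h'):\ \|(h,0)\|_z\le r,\ \|(0,h')\|_z\le r\}.$$
This product of two ellipsoids lies in the ball of local radius $2r$. Its volume is $\omega^2r^{2d}/\kappa(z)$, where $\omega$ is the volume of the Euclidean unit ball in $\mathbb R^d$. For $z\in U\times U=\frac12D$, the ball of local radius 1 lies in $D$. Hence the ball of local radius $1/2$ lies in $\frac34D$.

Set $r=1/(40\sqrt d)$. By (F1), $\kappa\ge4^{-d}\kappa(z)$ on $R_z(r)$. The integral of $\kappa$ over $R_z(r)$ is therefore at least a positive constant depending only on $d$. By (6), any disjoint family of these sets with centers in $U\times U$ has $O(\delta^{-d})$ members. Take a maximal such family, with centers $z_j$.

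*Covering.* For any $z\in U\times U$, the set $R_z(r)$ meets some $R_{z_j}(r)$. Comparing norms through a common point shows that $\|\cdot\|_{z_j}\le4\|\cdot\|_z$. Hence $z\in R_{z_j}(5r)$.

Enclose each ellipsoidal factor of $R_{z_j}(5r)$ in the smallest box aligned with its principal axes. The resulting cells cover $U\times U$. Their doubles lie in $R_{z_j}(10\sqrt d\,r)=R_{z_j}(1/4)$, and so in the ball of local radius $1/2$. That ball lies in $\frac34D$, and $|c-\ell|\le\delta$ on it. ∎

**Finding the cover.** For constant $\delta$, step 3 of Algorithm 1 is a table lookup. Functions in $\mathcal C$ are uniformly Lipschitz on $\frac78D$. Their values on a sufficiently fine fixed grid, rounded to multiples of $\delta/8$, therefore determine them on $\frac78D$ to within $\delta/2$. Only finitely many rounded tables occur.

For each table, fix one function that has it and apply Lemma 1 with accuracy $\delta/4$. Enlarge the cells slightly and perturb the affine functions so that all data are rational, the doubles lie in $\frac78D$, and the accuracy is $\delta/2$. This cover has accuracy $\delta$ for every function with that table. It has at most $C\delta^{-d}$ cells, where $C\ge2$ depends only on $d$. These finitely many covers are part of the algorithm.

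**Lemma 2.** For each $\alpha>0$, the constant $\delta$ can be chosen so that, for $\rho\le1/2$, Algorithm 1 solves (1) to additive error $O(\rho\log(1/\rho))$. It uses $O(|A|+|B|+\rho^{-d-\alpha})$ arithmetic operations and evaluations of $c$.

**Proof.** The affine maps in step 4 send the double of a cell onto $D$, so every recursive cost lies in $\mathcal C$. The depth of the recursion is $H=\lceil\log(1/\rho)/\log(1/\delta)\rceil$.

A function in $\mathcal C$ is 2-Lipschitz on $U\times U$ in the $\ell_\infty$ norm. Step 1 therefore loses at most $2\rho$ by thinning $A$ and $4\rho$ by thinning $B$. For each remaining $y$, an optimal remaining pair $(x,y)$ lies in some cell. The recursive objective on that cell is $(G(x)+c(x,y)-\ell_2(y))/\delta$. The error thus satisfies
$$\mathrm{err}(\rho)\le6\rho+\delta\,\mathrm{err}(\rho/\delta),$$
which gives $\mathrm{err}(\rho)\le6\rho(H+1)$.

At depth $i<H$ there are at most $(C\delta^{-d})^i$ calls. Each has $O((\delta^i/\rho)^d)$ points after thinning. It spends $O(1)$ operations per point, counting the thinning done by its children and the enumeration at any leaves. Depth $i$ therefore costs $O(C^i\rho^{-d})$. Choose $\delta$ with $\log C/\log(1/\delta)\le\alpha$ and sum over $i$.

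Each recursive cost is a multiple of $c$ composed with an affine map, plus an affine function. Evaluating it takes one evaluation of $c$. The coefficients have $O(\log(1/\rho))$ bits. ∎

**Proof of Theorem 1(a).** Suppose an optimal trajectory visits a vertex twice. Deleting the loop moves the start of the next edge by at most $2d$ in the $\ell_1$ norm. Each deleted edge saves at least 1, so the loop has at most $2d$ edges. An optimal path therefore has at most $L=(2d+1)|\mathcal V|$ edges.

Place a grid of spacing at most $\rho$ in $U$ at each vertex. Start with value 0 at $s$ and $\infty$ elsewhere, and run $L$ rounds of Bellman–Ford. Relax each edge whose tail has finite values by Lemma 2. For this, use the cost $(c_{uv}-c_{uv}(0))/(4d)\in\mathcal C$ and scale the weights by the same factor.

Every finite value is the cost of an actual trajectory, which back pointers recover. Round an optimal trajectory to the grid. By induction, after round $i$ the value at its $i$-th point exceeds the original prefix cost by $O(i\rho\log(1/\rho))$. Take $\rho$ to be a small constant times $\varepsilon/(L\log(L/\varepsilon))$. Applying Lemma 2 with $\alpha/2$ absorbs the logarithmic factors, including those from bit lengths. ∎

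### A.2 The Upper Bound with Optimal Substructure

**Lemma 3.** Let $f$ be convex and $O(1)$-Lipschitz on a box of side $O(1)$ in $\mathbb R^k$, with $k$ fixed. Suppose an oracle $\tilde f$ satisfies $|\tilde f-f|\le e$. For $0<\eta\le1/2$, one can find a point $x$ with
$$\min f-e\;\le\;\tilde f(x)\;\le\;\min f+e+k\eta$$
using $O\big(((1+e/\eta)\log(1/\eta))^k\big)$ oracle calls.

**Proof.** The left inequality holds at every point. For the right one, first let $k=1$ and put $T=5+\lceil8e/\eta\rceil$.

Query $T+1$ equally spaced points of the current interval $I$, including its ends. Let $\hat x$ have the least oracle value, and replace $I$ by $I\cap[\hat x-|I|/4,\hat x+|I|/4]$. After $O(\log(1/\eta))$ rounds, $f$ varies by at most $\eta$ on $I$. Return the best point queried in any round. It suffices to show that some queried point is $\eta$-optimal for $f$.

Fix a minimizer $x^*$. If it is never discarded, the last $\hat x$ is $\eta$-optimal. Otherwise consider the round that discards it, in which $|\hat x-x^*|>|I|/4$. Let $x_1$ be the grid point nearest to $x^*$ on the segment from $x^*$ to $\hat x$. Then $|x_1-x^*|\le|I|/T$. By convexity and the choice of $\hat x$,
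$$f(x_1)-f(x^*)\le\frac4T\big(f(\hat x)-f(x^*)\big)\le\frac4T\big(f(x_1)-f(x^*)+2e\big).$$
Hence $f(x_1)-f(x^*)\le8e/(T-4)\le\eta$.

For $k>1$, minimizing over the last $k-1$ coordinates leaves a convex Lipschitz function of the first. By induction we have an oracle for it with error $e+(k-1)\eta$, and each answer is a value of $\tilde f$ at a known point. Apply the one-dimensional case to this oracle. ∎

**Proof of Theorem 1(b).**

*Tables give oracles.* The function $M_v$ is convex, and $M_v-\frac12\|\cdot\|^2$ is concave. Multilinear interpolation at $w$ is the expectation of $M_v(W)$, where $W$ is a random corner of the grid cube with mean $w$. For spacing at most $\sqrt\eta$, Jensen's inequality gives
$$0\le\mathbb E\,M_v(W)-M_v(w)\le\tfrac12\mathbb E\|W-w\|^2\le d\eta/8.$$

In (2), the inequality $\ge$ follows from the definition of $M_v$. Equality holds at $w=x+p$, where $p\in U$ is a subgradient of $g_v^*$ at $x$. The objective in (2) is concave and $O(1)$-Lipschitz. By Lemma 3, a table with error $e$ therefore gives an oracle for $g_v^*$ with error $e+O(\eta)$.

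*Parents.* For every edge $(u,v)$ with $u$ reachable,
$$g_v^*(y)\le\min_x\;g_u^*(x)+c_{uv}(x,y).\tag{7}$$
For $v\ne s$, let its *parent* $\pi(v)$ be the penultimate vertex of a dominating path. Then (7) is an equality for $u=\pi(v)$ and all $y$. With $m_v=\min g_v^*$, it follows that $m_v\ge m_{\pi(v)}+1$. Following parents therefore leads to $s$.

*Induction.* We claim that the oracle of the $i$-th settled vertex has error at most $C_1i\eta$, for a constant $C_1$. Choose $\eta$ to be a small constant times $\varepsilon/|\mathcal V|^2$. If the claim holds so far, all keys have error less than $1/2$.

Suppose that step 2 selects $v$ while $\pi(v)$ is unsettled. Following parents from $\pi(v)$, we find an unsettled vertex $v'$ whose parent is settled. The key of $(\pi(v'),v')$ is less than $m_{v'}+\frac12\le m_v-\frac12$. By (7), every edge into $v$ has key greater than $m_v-\frac12$. This contradicts the choice of $v$.

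So $\pi(v)$ is settled, and the exact minimum in step 3 equals $M_v(w)$. Lemma 3 adds $O(\eta)$ to the error in forming the table. Converting the table to an oracle adds another $O(\eta)$. This proves the claim.

*Recovering the path.* Use Lemma 3 to choose a near-minimizer of $g_t^*$. At a point $y$ of a vertex $v\neq s$, minimize $g_u^*(x)+c_{uv}(x,y)$ approximately over $x$ and over the predecessors $u$ settled before $v$. These include $\pi(v)$, so the chosen pair satisfies
$$g_u^*(x)+c_{uv}(x,y)\le g_v^*(y)+O(|\mathcal V|\eta).$$
We reach $s$ in fewer than $|\mathcal V|$ steps. Summing these inequalities bounds the cost by $\mathrm{OPT}+O(|\mathcal V|^2\eta)\le\mathrm{OPT}+\varepsilon$.

Each table has $O(\eta^{-d/2})$ entries. Each entry takes $O\big((|\mathcal V|\log(1/\eta))^{3d}\big)$ operations and cost evaluations per incoming edge. Rounding the entries to multiples of $\eta$ keeps their bit lengths polynomial and changes only $C_1$. ∎

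### A.3 Lower Bounds

We first build instances whose costs are bounded and $O(1)$-Lipschitz, and normalize them afterward.

**Lemma 4.** Fix $k$. From the formula one can construct in polynomial time:

1. an LP whose value is $\Phi(x)$ for $x\in[-1,1]^k$;
2. a single path with sets in $[-1,1]^{k+3}$ and explicit, bounded, $O(1)$-Lipschitz costs, whose last set is $[-1,1]^k$ and whose cost-to-come there is $\Phi$.

**Proof.** For a finite set $B\subset\mathbb R$, put $\psi_B(\xi)=\max_{b\in B}(2b\xi-b^2)$. The assignments that falsify a clause $\Gamma$ are encoded by a product $B_{\Gamma,1}\times\dots\times B_{\Gamma,k}$. Hence
$$\Phi=\max_\Gamma\Phi_\Gamma,\qquad\Phi_\Gamma(x)=\sum_j\psi_{B_{\Gamma,j}}(x_j).$$

Each factor has the form $B=\{a\pm\beta_1\pm\dots\pm\beta_p\}$. Here $a$ comes from the variables that the clause fixes, and $\frac12\ge\beta_1>\dots>\beta_p$ are powers of two. Let $\psi_l$ be the function of the set $\{\pm\beta_{l+1}\pm\dots\pm\beta_p\}$, so that $\psi_p=0$. Put
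$$\chi_l(\xi)=2\beta_l\xi+\beta_l^2+\psi_l(\xi).$$
Each $\beta_l$ exceeds the sum of the later ones. Expanding the squares therefore gives
$$\psi_B(\xi)=2a\xi-a^2+\psi_0(\xi-a),\qquad\psi_{l-1}(\xi)=\chi_l(|\xi|-\beta_l).\tag{8}$$
For the same reason, all slopes of $\chi_l$ lie in $(0,2)$. All the functions $\psi$ are 2-Lipschitz.

We evaluate (8) with registers $x\in[-1,1]^k$, $\xi\in[-2,2]$ and $r,\theta\in[-8k,8k]$. Primes denote values after a step. Every step requires $x'=x$ and $\theta'=\theta$. For each clause in turn, perform the following steps.

1. *Open:* require $r'=0$.
2. For $j=1,\dots,k$, with $a$ and $\beta_l$ taken from $B_{\Gamma,j}$:
   - *Load:* require $\xi'=x_j-a$ and $r'=r+2ax_j-a^2$.
   - *Fold*, for $l=1,\dots,p$: require $\xi'\ge|\xi|-\beta_l$ and $r'=r+2\beta_l\xi'+\beta_l^2$.
3. *Close:* require $r\le\theta$.

For any $x$, all requirements can be met within the register bounds with $\theta=\Phi(x)$, by taking equality in each fold.

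Conversely, take any sequence of register values. Let $V$ be the sum of the absolute violations of all scalar requirements. We claim that the final values satisfy
$$\theta\ge\Phi(x)-4V.\tag{9}$$
Fix a clause $\Gamma$. While it is processed, consider the potential
$$r+\psi_l(\xi)+\sum_{j\text{ not yet loaded}}\psi_{B_{\Gamma,j}}(x_j),$$
where $l$ counts the folds of the current coordinate. The middle term is absent before the first load.

After the opening step, the potential is at least $\Phi_\Gamma(x)$ minus that step's violation. By (8) and the slope bounds, each load or fold lowers it by at most twice the step's violation. At the closing step it equals $r$, which is at most $\theta$ plus the violation there. It remains to replace $x$ and $\theta$ by their final values. This costs at most another $2V$, because $\Phi_\Gamma$ is 2-Lipschitz. Maximizing over $\Gamma$ proves (9).

For the LP, minimize $\theta$ subject to all requirements, with the final $x$ prescribed.

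For the path, make each step an edge whose cost is four times its violation. Add a last edge of cost $\theta+2\|x-y\|_1$ to a vertex with $y\in[-1,1]^k$. By (9), the cost-to-come at $y$ is at least $\Phi(y)$, and this value is attained. Each cost is a maximum of $O(1)$ affine functions. Rescaling the registers to $[-1,1]$ changes the Lipschitz constants by a constant factor. ∎

**Lemma 5.** Suppose the cost-to-come at the start of a selector is a 2-Lipschitz function $f$. After the choices $\sigma_1,\dots,\sigma_i$, with $a=\sum_{l\le i}2^{-l}\sigma_l$, the cost-to-come is
$$f_i(y)=f(a+2^{-i}y)-\|a\|^2-2^{1-i}\langle a,y\rangle.\tag{10}$$
The complete path $\sigma$ costs $f(z(\sigma))-\|z(\sigma)\|^2$.

**Proof.** Formula (10) holds for $i=0$. For $i\ge1$, its right side has Lipschitz constant at most $2^{2-i}\le2$. So in the inductive step, the penalty in (4) makes $x=(\sigma_i+y)/2$ optimal. Substituting this point into $f_{i-1}$ and adding the affine term of (4) gives (10). In the same way, the last edge makes $x=0$ optimal. ∎

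**Proof of Theorem 2.** Pad the formula with unit clauses on new variables, so that $k$ divides $n$.

*Part (b).* Calabro et al. [22] show that randomized SETH implies the same statement for formulas with at most one satisfying assignment. Take such a formula and let $k=d$. Join the source to a selector by one edge of cost $c(x,y)=\Phi(y)$. For explicit costs, use the path of Lemma 4 in place of this edge, which raises the dimension to $d+3$. The final vertex of the selector is $t$.

By (3) and (10),
$$f_i(y)=4^{-i}\|y\|^2-\operatorname{dist}(a+2^{-i}y,Z_0)^2.$$
Every point of the cube $a+2^{-i}U$ has a nearest point of $Z$ inside that cube. So $\operatorname{dist}(a+2^{-i}y,Z)$ depends on $i$ and $y$, but not on the prefix $\sigma_1,\dots,\sigma_i$.

If the prefix extends to no satisfying assignment, all grid points in its cube belong to $Z_0$. The distances to $Z_0$ and to $Z$ then agree, so all such prefixes have the same cost-to-come. Each layer has at most one other prefix. Its cost-to-come is nowhere larger, because $Z_0\subseteq Z$.

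Thus at most two cost-to-come functions occur at each vertex of the selector, and they are pointwise comparable. Each earlier vertex has only one path. The instance has optimal substructure.

The path $\sigma$ costs $-\operatorname{dist}(z(\sigma),Z_0)^2$. This is 0 if $\sigma$ falsifies the formula and at most $-4^{1-m}$ if it satisfies it.

Now divide all costs by a constant $\Lambda\ge1$ to make them 1-Lipschitz, and add a common constant to make them at least 1. All paths to a given vertex have the same length, so no comparison changes. With $\varepsilon=4^{-m}/\Lambda$, an $\varepsilon$-optimal path is a satisfying assignment whenever one exists. The running time in (b) would be $\mathrm{poly}(n)\,2^{(1-2\alpha/d)n}$ for every fixed clause width. This contradicts randomized SETH.

*Part (a).* Let $k=2d$, and take a central edge of cost $\Phi(x,y)$. Attach a selector to its head. Attach to its tail a second selector with all edges reversed, whose final vertex becomes the source.

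The optimal cost of a fixed path does not depend on the direction of its edges. We may therefore apply Lemma 5 first in $y$ and then in $x$. The path $\sigma$ again costs $-\operatorname{dist}(z(\sigma),Z_0)^2$. Normalize and choose $\varepsilon$ as before. Since $n=2dm$, the running time in (a) would be $\mathrm{poly}(n)\,2^{(1-\alpha/d)n}$, again a contradiction. ∎

### A.4 Domination Checks

**Proof of Corollary 1.** Use the explicit instances of Theorem 2(b) with $d=1$. The exact check rejects a path whose cost-to-come equals that of a stored path. At most two functions occur at each vertex, so at most two paths are stored there.

An optimal path decides the satisfiability of a CNF formula that has at most one satisfying assignment. By Valiant and Vazirani [23], a randomized polynomial-time algorithm for that problem implies NP = RP. ∎

**Proof of Theorem 3.** Extend the functions to $\mathbb R^d$ as in Sec. 3, and let $\bar g=\frac1J\sum_jg_j$. Take a grid in $2U$ with Euclidean covering radius at most $2\sqrt{\varepsilon/J}$. It has $O((J/\varepsilon)^{d/2})$ points.

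For each grid point $w$, compute
$$x_w=\operatorname*{argmin}_{x\in\mathbb R^d}\;\bar g(x)+\tfrac12\|x-w\|^2.$$
The dual solution gives subgradients $p_j\in\partial g_j(x_w)$ whose average is $p=w-x_w$. Then solve the LP
$$\Delta_w=\max_{x\in\mathcal X_v}\Big(\min_j\big(g_j(x_w)+\langle p_j,x-x_w\rangle\big)-g(x)\Big),$$
and return $\max_w\Delta_w$. Each linearization lies below its function, so $\Delta_w\le\Delta$.

Let $x^*$ attain $\Delta$, and let $p^*\in\partial\bar g(x^*)\subseteq U$. Take the grid point $w$ nearest to $x^*+p^*$. The linearization gaps $g_j(x^*)-g_j(x_w)-\langle p_j,x^*-x_w\rangle$ are nonnegative. Their average is
$$\bar g(x^*)-\bar g(x_w)-\langle p,x^*-x_w\rangle\;\le\;\langle p^*-p,\,x^*-x_w\rangle\;\le\;\tfrac14\|x^*+p^*-w\|^2\;\le\;\varepsilon/J.$$
So every gap is at most $\varepsilon$, and $\Delta_w\ge\Delta-\varepsilon$.

For the lower bound, let $k=d$ and $g=\Phi$. Let $g_1$ be the function (3) with $Z$ in place of $Z_0$, obtained from Lemma 4 with the empty clause. The margin is 0 if the formula is unsatisfiable and at least $4^{1-m}$ otherwise. After normalization, the calculation in Theorem 2(b) excludes time $\mathrm{poly}(N)\,\varepsilon^{-d/2+\alpha}$. ∎
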